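\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\enc}{\texttt{enc}}
\newcommand{\dec}{\texttt{dec}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Viewing BPE as Iterated Wordpiece Gives a\\One-Paragraph Proof of Non-Recoverability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tokenizer is non-recovering if appending a token never turns a non-canonical token sequence into a canonical one.
\citet{chatzi} showed that BPE, Unigram and Wordpiece all have this property, using one argument for each.
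Most of the work goes into BPE, where even the shortest known proofs follow a token boundary through the entire history of merges.
We show that BPE needs no argument of its own.
Applying one merge rule is an instance of the longest-match procedure of Wordpiece, and the property, once phrased for sets of sequences, is preserved when such procedures are composed.
This yields a proof of the full theorem in one paragraph.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose you are writing a sampler for a large language model (LLM), and you want every output to be split into tokens exactly as the tokenizer would split it.
Your tokenizer first merges \texttt{h} with \texttt{e}, and then \texttt{t} with \texttt{h}.
The model has just proposed
\begin{quote}
\centering
$\texttt{t} \shortmid \texttt{h}$,
\end{quote}
which is wrong, since the tokenizer writes \texttt{th} as one token.
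However, later text can move earlier boundaries: the tokenizer writes \texttt{the} as $\texttt{t} \shortmid \texttt{he}$.
Can you reject the proposal now, or might some continuation make it right?

The main theorem of \citet{chatzi} says that you can reject it now, whether the tokenizer is based on BPE~\citep{gage,sennrich}, Unigram~\citep{kudo} or Wordpiece~\citep{song}.
This is what allows them to enforce canonical outputs one token at a time, so that identical outputs have identical prices.
Their proof treats the three algorithms separately, and they remark that it is surprising for such different algorithms to share the property.

In this work, we give a simpler proof, which rests on two observations.
First, the theorem says that the set of outputs of the encoder is closed under deleting the last token.
Since the set of all input strings is closed in the same sense, it is enough that each stage of the encoder preserves closedness.
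Second, each stage of BPE is a longest-match pass, just like the whole of Wordpiece.
All that remains is the fact that shortening an input creates no new matches and, for Unigram, the recursion that defines the encoder.

\xhdr{Further related work}
Our work draws on earlier proofs of the theorem and its special cases, and on finite-state descriptions of tokenizers.

The BPE case goes back to \citet[Lemma~2 and Remark~3]{berglund23}, whose proof is the shortest we know.
They restrict a run of the encoder to the text between surviving boundaries, discard the steps that act elsewhere, and observe that what is left is again a run.
\citet[Appendix~G.2]{baliga} argue in a similar way, one scan at a time.
Other proofs are due to \citet[Proposition~1]{phan}, who also cover longest-match encoding, to \citet[Lemma~3]{vieira}, who state the result as prefix closure and derive it from a characterization by bigrams, and to \citet[Lemma~3.1]{jiang}.
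The work closest to ours in scope is by \citet[Appendix~E.1]{minixhofer}, who cover all three algorithms.
They note that the same reasoning about a cut serves for BPE and for Wordpiece.
However, they carry it out once for each, whereas we reduce one to the other.

It is standard to write BPE as a composition of one map per rule~\citep[e.g.,][Eq.~1]{jiang}, and \citet{cognetta} represent both BPE and Wordpiece by finite-state transducers.
Moreover, \citet{berglund24} carry a property of the whole set of outputs, namely regularity, through the rules one by one.
We borrow this point of view and apply it to prefix closure.
Our step for a single longest-match pass is the familiar Wordpiece argument from the works above.
Our contribution is to notice that this step already settles BPE.

\section{Preliminaries}
\label{sec:prelim}

In this section, we recall the setting of \citet[Section~2 and Appendix~A]{chatzi}.

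\xhdr{Tokenizers and canonical sequences}
A tokenizer consists of an alphabet $\Sigma$, a vocabulary $V$, an encoder $\enc:\Sigma^*\to V^*$ and a decoder $\dec:V^*\to\Sigma^*$.
The decoder concatenates the nonempty strings that the tokens stand for, and $\dec(\enc(\xb))=\xb$ for every string $\xb$.
We write $\shortmid$ for concatenation and $\varepsilon$ for the empty sequence, with $\enc(\varepsilon)=\varepsilon$.
A token sequence $\sbb$ is \emph{canonical} if $\sbb=\enc(\dec(\sbb))$.
Since $\sbb=\enc(\xb)$ implies $\xb=\dec(\sbb)$, the canonical sequences are exactly the members of $\enc(\Sigma^*)$.

\xhdr{The three encoders}
The \emph{Wordpiece} encoder repeatedly outputs the longest token that matches the start of the unread text.
It uses specially marked tokens when the next character is inside a word, and unmarked tokens otherwise.

The \emph{BPE} encoder regards each character as a token and applies a list of merge rules in order.
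The rule for a pair $t\shortmid t'$ replaces the occurrences of this pair, from left to right, by a new token $t\circ t'$.\footnote{Because this token is new, the replacement creates no occurrence of the pair of the same or an earlier rule. Hence no rule is applicable once the end of the list is reached.}

The \emph{Unigram} encoder gives each token a probability $r(t)$, scores a sequence by the product $r(\sbb)$ of the probabilities of its tokens, and finds a best tokenization with the algorithm of \citet{viterbi}.
That is, for $\xb\neq\varepsilon$,
\begin{equation}\label{eq:viterbi}
  \enc(\xb)=\enc(\xb')\shortmid t,
\end{equation}
where the decomposition $\xb=\xb'\shortmid\dec(t)$ is chosen to maximize $r(\enc(\xb'))\,r(t)$, with ties broken by any rule that depends only on $\xb$.\footnote{The output is a best tokenization by induction on $|\xb|$: any tokenization $\sbb\shortmid t$ of $\xb$ has $r(\sbb)r(t)\le r(\enc(\dec(\sbb)))\,r(t)\le r(\enc(\xb))$.}
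We call this map a \emph{Viterbi pass}, and we call the suffix $\dec(t)$ the \emph{last block} of $\xb$.

\section{Does BPE Need an Argument of Its Own?}
\label{sec:passes}

It does not, because BPE and Wordpiece are built from the same operation.

\begin{definition}
A \emph{dictionary} is a set of nonempty sequences, called blocks, each labeled with a token.
A \emph{greedy pass} repeatedly consumes the longest block of the dictionary that matches the start of the unread input, and outputs its label, until no input is left.
The dictionary may depend on the input consumed so far and on the next symbol.
\end{definition}

The Wordpiece encoder is one greedy pass, whose dictionary holds either the marked or the unmarked tokens.
The BPE rule for $t\shortmid t'$ is also a greedy pass, with the dictionary
\[
  t\shortmid t'\;\mapsto\; t\circ t',
  \qquad\qquad
  v\;\mapsto\; v\quad\text{for every } v\in V.
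\]
Indeed, this pass merges the next two tokens if they are $t\shortmid t'$ and copies the next token otherwise, which is what the rule does.
This includes the case $t=t'$, where, for example, $\texttt{a}\shortmid\texttt{a}\shortmid\texttt{a}$ becomes $\texttt{aa}\shortmid\texttt{a}$.
Thus, each of the three encoders is a composition of passes: one Viterbi pass for Unigram, one greedy pass for Wordpiece, and one greedy pass per rule for BPE.

\section{Proving Non-Recoverability One Pass at a Time}
\label{sec:proof}

In this section, we first prove the theorem and compare the proof with earlier ones.
Then, we state two extensions, on which the theorem does not depend.

\subsection{Prefixes of Canonical Sequences Are Canonical}

\begin{definition}[\citealp{chatzi}]
A tokenizer is \emph{non-recovering} if $\sbb\shortmid t$ is non-canonical whenever $\sbb$ is a non-canonical sequence and $t\in V$.
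\end{definition}

\begin{theorem}[\citealp{chatzi}]\label{thm:main}
Every BPE, Unigram or Wordpiece tokenizer is non-recovering.
\end{theorem}

\begin{proof}
Call a set of sequences \emph{closed} if deleting the last symbol of a nonempty member always gives a member.
The theorem says that $\enc(\Sigma^*)$ is closed.
Since $\Sigma^*$ is closed and $\enc$ is a composition of passes, it suffices to show that a pass $f$ maps any closed set $L$ to a closed set.
Let $f(\xb)=\sbb\shortmid t$ with $\xb\in L$, and let $\xb'$ be $\xb$ without its last block, so that $\xb'\in L$.
Then $f(\xb')=\sbb$.
For a Viterbi pass, this is Eq.~\ref{eq:viterbi}.
For a greedy pass, each earlier block in turn lies within $\xb'$ and is still the longest match in the same dictionary, because shortening the input creates no new match.
Hence $\sbb\in f(L)$.
\end{proof}

By repeating the deletion, every prefix of a canonical sequence is canonical, which answers the question in Section~\ref{sec:intro}.

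To see what has been saved, consider a proof for BPE that restricts a run to the text left of a cut.
Written out, it has to check that
(i) the cut is a token boundary throughout the run, so that every merge falls on one side of it,
(ii) each merge on the left is the one that the encoder would choose on the left part alone, and
(iii) the encoder makes no further merge on that part.
Wordpiece and Unigram then still have to be treated.
The proof above keeps only the steps for these two easy cases, and replaces (i)--(iii) by the fact that maps which preserve closed sets can be composed.
It never relates a token boundary to a position in the original string across passes, because all that a pass needs to know about its predecessors is that their outputs form a closed set.

\subsection{Extensions to Pretokenizers and Arbitrary Merge Lists}

\citet[Appendix~C]{chatzi} complement their theorem with a result on pretokenizers, which the same deletion proves.
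A \emph{greedy pretokenizer} is given by a set $M$ of nonempty strings that includes the single characters, typically the matches of a regular expression.
It repeatedly splits off the longest prefix that lies in $M$, and the pieces are then encoded separately.\footnote{Propositions~\ref{prop:pre} and~\ref{prop:priority} are proved in Appendices~\ref{app:pre} and~\ref{app:priority}, respectively.}

\begin{proposition}[\citealp{chatzi}]\label{prop:pre}
If $M$ contains all nonempty prefixes of its members, then a non-recovering tokenizer remains non-recovering when combined with the greedy pretokenizer of $M$.
\end{proposition}

Further, \citet{berglund23} allow arbitrary lists of rules, in which a late rule can make an earlier one applicable again.
Their two encoders repeatedly select the earliest applicable rule, until there is none.
One applies it at its leftmost occurrence only, and the other applies it throughout the sequence from left to right.
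The reduction to greedy passes covers these encoders too.

\begin{proposition}[\citealp{berglund23}]\label{prop:priority}
For every list of merge rules, both of these encoders give non-recovering tokenizers.
\end{proposition}

\section{Discussion and Future Work}

In this section, we comment on the assumptions and the reach of the proof.

\xhdr{Ties}
The Unigram proof of \citet{chatzi} takes the canonical tokenization to score strictly higher than any other.
Ours allows ties, resolved as in Eq.~\ref{eq:viterbi}.
Some such convention is necessary.
If the vocabulary consists of three equally likely tokens \texttt{a}, \texttt{aa} and \texttt{b}, an unconstrained maximizer could encode \texttt{aaa} as $\texttt{aa}\shortmid\texttt{a}$ but \texttt{aaab} as $\texttt{a}\shortmid\texttt{aa}\shortmid\texttt{b}$, and it would then recover from $\texttt{a}\shortmid\texttt{aa}$.

\xhdr{Other tokenizers}
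\citet{chatzi} ask which property of a tokenizer is responsible for their theorem.
The proof gives a sufficient one: the encoder is a composition of greedy and Viterbi passes, in any number and order.
This covers, for instance, Unigram run on top of BPE tokens.
It does not cover stochastic tokenizers, for which a suitable statement has yet to be formulated, or pretokenizers with lookahead, for which the property can fail~\citep{minixhofer}.

\section{Conclusions}

We have shown that each BPE merge rule is a Wordpiece pass, and that these passes, like the Viterbi pass of Unigram, preserve closure under prefixes.
As a result, one short argument proves that all three tokenizers are non-recovering, without any analysis of merge histories.

\appendix

\section{Proof of Proposition~\ref{prop:pre}}
\label{app:pre}

Let $\sbb\shortmid t=\enc(\xb_1)\shortmid\dots\shortmid\enc(\xb_n)$ be the output on a string with pieces $\xb_1,\dots,\xb_n$, and write $\enc(\xb_n)=\ub\shortmid t$.
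Since the underlying tokenizer is non-recovering, $\ub=\enc(\xb_n')$ for the prefix $\xb_n'=\dec(\ub)$ of $\xb_n$.
This prefix is empty or lies in $M$, and shortening a string creates no new match.
Hence the pretokenizer splits $\xb_1\shortmid\dots\shortmid\xb_{n-1}\shortmid\xb_n'$ into exactly these pieces, omitting the last if it is empty.
The output on this string is $\sbb$, so $\sbb$ is canonical. \qed

\section{Proof of Proposition~\ref{prop:priority}}
\label{app:priority}

Number the rules $1,\dots,K$, and let $g_k$ be the step that the encoder performs when it selects rule $k$, extended by the identity to sequences where this rule is not applicable.
If the rule is applied throughout the sequence, $g_k$ is the greedy pass of Section~\ref{sec:passes}.
If it is applied at its leftmost occurrence only, $g_k$ is the greedy pass that drops the pair from its dictionary once the consumed input contains it.

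Fix $n$ and define the following compositions of greedy passes, where juxtaposition denotes composition:
\[
  F_0=\mathrm{id},\qquad F_k=(F_{k-1}\,g_k)^n\,F_{k-1}.
\]
By induction on $k$, on sequences of length at most $n$, the map $F_k$ agrees with the encoder that uses rules $1,\dots,k$.
Indeed, this encoder first exhausts rules $1,\dots,k-1$, and then proceeds in rounds, each of which performs $g_k$ and exhausts those rules again.
Every round shortens the sequence, so there are at most $n$ rounds, and surplus rounds change nothing.

The set $\Sigma^{\le n}$ of strings of length at most $n$ is closed and, by the proof of Theorem~\ref{thm:main}, greedy passes preserve closed sets.
Thus $\enc(\Sigma^{\le n})=F_K(\Sigma^{\le n})$ is closed for every $n$, and so is the union $\enc(\Sigma^*)$ of these sets. \qed

\end{document}
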